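# How Many Events Does Iterated Multi-Agent Belief Revision Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large an event model must be if product update on a single Kripke model is to satisfy the multi-agent AGM and DP postulates of Thielscher and Son. We assume a fixed number $m\ge2$ of agents, $n\ge2$ propositions, and satisfiable propositional inputs. On arbitrary Kripke models, no event models satisfy all the postulates. For operators that take KD45 models to KD45 models, five events suffice for every postulate except DP2, while DP2 costs about one event per countermodel. An input with $c$ countermodels needs at least $c-2n$ events, and $O(c+n)$ events suffice for all the postulates. For a literal, the optimum is $(1+o(1))2^{n-1}$ if $m\ge3$. With edge-conditioned event models it is $\Theta(2^{n/(m-1)})$ for every $m\ge2$. If the postulates compare beliefs up to degree $d$, the optimum for a literal is $d$-fold exponential in both formalisms.

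## 1 Introduction

Epistemic planners describe a situation by one pointed Kripke model and compute the effect of an action by product update with an event model (Baltag, Moss, and Solecki 1998; Bolander and Andersen 2011). An action that contradicts an agent's beliefs calls for belief revision, and it is attractive to treat it like any other action, by writing down an event model for it. Thielscher and Son (2026) supply a standard for such event models. They transfer the AGM postulates (Alchourrón, Gärdenfors, and Makinson 1985) and the DP postulates for iterated revision (Darwiche and Pearl 1997) to single Kripke models. They propose operators with five and with three events, and they single out DP2 as the difficult postulate.

An example shows the difficulty. Agent $a$ considers possible one $p$-world and many $\neg p$-worlds. She is told $p$, and later $\neg p$. After the first message, all her accessible worlds must agree with the one $p$-world. After the second, DP2 requires her to recover exactly the original $\neg p$-worlds. Product update only follows existing edges, so it cannot set these worlds aside and fetch them later. They have to be remembered through the events that the first update executes. How many events does this take?

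It has long been known that DP2 needs more memory than a propositional belief set (Freund and Lehmann 1994). Abstract epistemic states and their size have been studied by Schwind, Konieczny, and Pino Pérez (2022), Liberatore (2023), and Sauerwald and Thimm (2024). Dynamic epistemic logic usually supplies the memory by adding plausibility orders (van Benthem 2007; Baltag and Smets 2008). For plain Kripke models, Aucher (2010) and Caridroit et al. (2015) treat private AGM revision, and Belardinelli and Zhang (2026) obtain contraction from updates that add edges.

The closest bounds on event models concern succinctness. Arrow updates and edge-conditioned event models can be exponentially smaller than equivalent standard ones (Kooi and Renne 2011; Bolander 2018; Belardinelli, Bolander, and Watzl 2025). These bounds concern particular updates. We know of none that follows from rationality postulates alone.

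In this paper, *we prove lower bounds on the number of events that apply to every operator satisfying the postulates, and we construct an operator that nearly meets them.* We first show that the postulates cannot be met on unrestricted Kripke models (Theorem 1), so the three-event operator cannot be repaired there. For operators that preserve KD45, we then prove the lower bounds (Theorem 2), show that DP2 alone is responsible for them (Theorem 3), and give the construction (Theorem 4). The last three results hold for every degree of nested belief, a direction that Thielscher and Son leave open. With two agents and two propositions, third-degree beliefs already force more than $10^{18}$ events on a standard KD45-preserving event model for revision by a literal.

## 2 Background

**Kripke models.** Let $\mathcal A$ be a set of $m\ge2$ agents and $\mathcal P$ a set of $n\ge2$ propositions, one of which is $p$. Let $V=2^{\mathcal P}$ be the set of valuations and $N=2^n$. Belief formulas are built from propositions, Boolean connectives and the modalities $\mathbf B_x$ for $x\in\mathcal A$. They are interpreted as usual in models $M=\langle W,\{R_x\}_{x\in\mathcal A},\pi\rangle$, which are finite throughout. The *belief set* $K$ of a pointed model $(M,s)$ consists of the formulas true at $s$. A world is *$a$-accessible* if it lies in $R_a(s)$.

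A model is *KD45* if every $R_x(w)$ is nonempty and $R_x(u)=R_x(w)$ for all $u\in R_x(w)$. The sets $R_x(w)$ are then called *$x$-clusters*. A *state* is a pointed KD45 model.

**Event models.** A *standard event model* $\Sigma$ consists of:

- a finite set $E$ of events, with a relation $E_x$ on $E$ for each agent;
- belief formulas $pre(e)$ and $post(e,q)$ for $e\in E$ and $q\in\mathcal P$ (van Benthem, van Eijck, and Kooi 2006);
- designated events, exactly one of whose preconditions holds at the true world.

We write $|\Sigma|=|E|$. The product $M\otimes\Sigma$ has the worlds $(w,e)$ with $(M,w)\models pre(e)$. Proposition $q$ holds at $(w,e)$ iff $(M,w)\models post(e,q)$. There is an $x$-edge from $(w,e)$ to $(w',e')$ iff $(w,w')\in R_x$ and $(e,e')\in E_x$. The *update* of $(M,s)$ is the submodel generated by $(s,e)$, where $e$ is the applicable designated event.

In an *edge-conditioned* event model, each edge $(e,e')\in E_x$ also carries finitely many pairs of formulas $(\chi,\chi')$. The product edge then requires in addition that $w\models\chi$ and $w'\models\chi'$ for one of these pairs. This includes the formalisms of Bolander (2018) and Kooi and Renne (2011). Both kinds of update preserve bisimilarity: if $w$ and $w'$ are bisimilar, then so are $(w,e)$ and $(w',e)$.

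**Operators.** An *input* is a formula $\mathbf B_a\varphi$ with $\varphi$ propositional and satisfiable. An *operator* $*$ assigns an event model $\Sigma^a_\varphi$ to each input, and $K*\mathbf B_a\varphi$ is the belief set of the update by it. The operator is *closed* if it takes states to states. Unless stated otherwise, the postulates are required for all states $K$.

## 3 Postulates of Degree $d$: Basic Concepts

Thielscher and Son compare belief sets by their first-degree beliefs. We make the degree a parameter, using the usual finite belief hierarchies (cf. Fagin, Halpern, and Vardi 1991). The case $d=1$ is their setting.

**Types and views.** Let $\Gamma^x_0=\{\bullet\}$, and for $d\ge1$ let
$$H^x_d=\prod_{y\ne x}\Gamma^y_{d-1},\qquad T^x_d=V\times H^x_d,\qquad \Gamma^x_d=\{\gamma\subseteq T^x_d\mid\gamma\neq\emptyset\}.$$
We call their elements *attributions*, *types* and *views*, respectively. At degree $0$, every view is $\bullet$. At degree $d\ge1$, the type of a world $w$ for $x$ consists of $\pi(w)$ and the degree-$(d-1)$ views of the other agents at $w$. The view of $x$ at $w$, or of the cluster $R_x(w)$, is the set of types of the worlds in $R_x(w)$. Outside KD45 we use the same definitions and allow empty views.

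The number $g_d$ of views satisfies
$$g_0=1,\qquad g_d=2^{N g_{d-1}^{m-1}}-1 .$$
For the degree $d$ under discussion we put
$$g=g_{d-1},\qquad h=g^{m-1}=|H^x_d|,\qquad \tau=\log_2(g+1).$$
If $d=1$, then $g=h=\tau=1$. If $d\ge2$, then $\tau=|T^x_{d-1}|\ge N$, and $g$ is $d$-fold exponential in $n$. We write $[\varphi]$ for the set of types whose valuation satisfies $\varphi$.

**Subset relation and expansion.** A *degree-$d$ belief* of $x$ is a formula $\mathbf B_x\chi$, where $\chi$ is a Boolean combination of propositions and, if $d>1$, of degree-$(d-1)$ beliefs of other agents. We write $K_1\subseteq K_2$ if every degree-$d$ belief in $K_1$ is in $K_2$, and $K_1\doteq K_2$ if both inclusions hold. By induction, the formulas $\chi$ define exactly the sets of types. Hence $K_1\subseteq K_2$ iff each agent's view in $K_2$ is contained in her view in $K_1$.

Expansion enters the postulates only through this relation, so it suffices to specify its views. In $K+\mathbf B_a\varphi$, the view of $a$ is intersected with $[\varphi]$ and the other views are unchanged. This is private expansion. For $d\le2$ it agrees with the expansion of Thielscher and Son, which at greater depth also removes nested $a$-edges.

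**The postulates.** The AGM postulates of degree $d$ are:

- *Closure*: $K*\mathbf B_a\varphi$ is deductively closed.
- *Success*: $\mathbf B_a\varphi\in K*\mathbf B_a\varphi$.
- *Inclusion*: $K*\mathbf B_a\varphi\subseteq K+\mathbf B_a\varphi$.
- *Vacuity*: if $\mathbf B_a\neg\varphi\notin K$, then $K+\mathbf B_a\varphi\subseteq K*\mathbf B_a\varphi$.
- *Consistency 1 and 2*: in $K*\mathbf B_a\varphi$, agent $a$ has consistent beliefs, as does every agent who had them in $K$.
- *Extensionality*: equivalent inputs yield the same belief set.
- *Superexpansion*: $K*\mathbf B_a(\varphi\wedge\psi)\subseteq(K*\mathbf B_a\varphi)+\mathbf B_a\psi$.
- *Subexpansion*: the converse inclusion holds if $\mathbf B_a\neg\psi\notin K*\mathbf B_a\varphi$.

With $K'=(K*\mathbf B_a\varphi)*\mathbf B_b\psi$, the iteration postulates are:

- **DP1**: if $\vdash\mathbf B_b\psi\to\mathbf B_a\varphi$, then $K'\doteq K*\mathbf B_b\psi$.
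- **DP2**: if $\vdash\mathbf B_b\psi\to\mathbf B_a\neg\varphi$, then $K'\doteq K*\mathbf B_b\psi$.
- **DP3**: if $\mathbf B_a\varphi\in K*\mathbf B_b\psi$, then $\mathbf B_a\varphi\in K'$.
- **DP4**: if $\mathbf B_a\neg\varphi\notin K*\mathbf B_b\psi$, then $\mathbf B_a\neg\varphi\notin K'$.
- **IN** (Jin and Thielscher 2007): if $\mathbf B_a\neg\varphi\notin K*\mathbf B_b\psi$, then $\mathbf B_a\varphi\in K'$.

**Generic models.** Both bounds use a model $G^{j,\mu}$, for $j,\mu\ge0$, that realizes all views of degree at most $j$.

- Its *tail* consists of the worlds $(x,i)$ with $x\in\mathcal A$ and $0\le i\le\mu$. The world $(x,i)$ is its own only $x$-successor. For $z\ne x$, its only $z$-successor is $(z,\max(i-1,0))$. Its valuation is $\{p\}$ if $i=0$ and $\emptyset$ otherwise. Put $G[x,0,\bullet]=\{(x,\mu)\}$.
- For $1\le i\le j$ and $\gamma\in\Gamma^x_i$, there is a set $G[x,i,\gamma]$ with one new world for each $(v,\eta)\in\gamma$. This world has valuation $v$, $x$-successors $G[x,i,\gamma]$, and $z$-successors $G[z,i-1,\eta_z]$ for $z\ne x$.

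The model is KD45. By induction on $i$, the set $G[x,i,\gamma]$ is an $x$-cluster whose degree-$i$ view is $\gamma$.

## 4 Lower Bounds

We start with unrestricted models. There the forgotten worlds may have no place to go.

**Theorem 1.** *Let $\varphi$ be satisfiable and have $c$ countermodels, where $2^c-1>N$. No operator, standard or edge-conditioned, satisfies Inclusion, Vacuity and DP2 of degree 1 on all pointed Kripke models, even if the only inputs are $\mathbf B_a\varphi$ and $\mathbf B_a\neg\varphi$.*

*Proof.* Fix a valuation $v_0\models\varphi$. For each nonempty set $Y$ of countermodels, take the following tree of height one. The root has $a$-edges to leaves with the valuations in $\{v_0\}\cup Y$. For every other agent it has one edge, to a leaf with valuation $v_0$. Leaves have no outgoing edges.

The update by $\Sigma^a_\varphi$ again consists of a root and leaves. By Inclusion and Vacuity, every agent has an accessible leaf and all leaves have valuation $v_0$. So the valuation of the root determines the result up to bisimilarity. As $2^c-1>N$, two different sets $Y$ give bisimilar results, which remain bisimilar after revision by $\mathbf B_a\neg\varphi$. But by DP2, Inclusion and Vacuity, the valuations that $a$ then considers possible are exactly those in $Y$. ∎

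The hypothesis holds when $\varphi$ has a single model, and for literals when $n\ge3$. Theorem 5 of Thielscher and Son (2026), which states that their three-event operator $*_{\rm rb}$ satisfies all the postulates, therefore cannot hold as stated. In fact, $*_{\rm rb}$ violates Vacuity. With no inference rules and input $\mathbf B_ap$, it turns the accessible valuations $\{pq,\bar p\bar q\}$ into $\{pq,p\bar q\}$, whereas the expansion contains $\mathbf B_aq$.

In KD45 models there is always room below the accessible worlds. The next theorem bounds the cost of using it, whatever formulas the event model contains.

**Theorem 2.** *Let $*$ satisfy Inclusion, Vacuity and DP2 of degree $d$. Let $\varphi$ be satisfiable with $c\ge1$ countermodels, and put $\lambda=ch-\log_2(Nch)$.*

1. *If $*$ is closed and standard, then $|\Sigma^a_\varphi|\ge\lambda$. For $d=1$, this exceeds $c-2n$.*
2. *If $*$ is closed and edge-conditioned, then $(\tau|\Sigma^a_\varphi|)^{m-1}\ge\lambda$.*
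3. *If $*$ is standard but not necessarily closed, then $|\Sigma^a_\varphi|\cdot|\Sigma^a_{\neg\varphi}|\ge ch$.*

*Proof.* Write $\Sigma=\Sigma^a_\varphi$, $H=H^a_d$ and $G=G^{d-1,0}$. For nonempty $Z\subseteq T^a_d$, obtain $M_Z$ by adding to $G$ an $a$-cluster $\{w_t\mid t\in Z\}$. For $t=(v,\eta)$, the world $w_t$ has valuation $v$ and $y$-successors $G[y,d-1,\eta_y]$ for $y\ne a$. Then $M_Z$ is KD45 and $w_t$ has type $t$. No edge leaves $G$, so the part $G'=G\otimes\Sigma$ of $M_Z\otimes\Sigma$ does not depend on $Z$.

*(Codes)* Let $(w_{(v,\eta)},e)$ be a world of an update of $M_Z$. We give it a *code over $\eta$*, which determines its $y$-successors for all $y\neq a$, independently of $v$ and $Z$.

- In cases 1 and 3, the code is $(\eta,e)$. There are $q=|\Sigma|$ possible codes over each $\eta$.
- In case 2, choose a $y$-successor $u_y\in G'$ for each $y\ne a$, and let the code be $(u_y)_{y\ne a}$. Since the update is KD45, the $y$-successors of our world are exactly those of $u_y$ in $G'$. The first component of $u_y$ lies in $G[y,d-1,\eta_y]$, which has at most $\tau$ elements. So there are at most $q=(\tau|\Sigma|)^{m-1}$ possible codes over each $\eta$.

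A code determines the attribution of any world that has it. There are at most $hq$ codes altogether and $|H|=h$. Hence some $\eta_0\in H$ is the attribution determined by at most $q$ codes.

*(Test states)* Fix $v_0\models\varphi$ and put $t_0=(v_0,\eta_0)$. For nonempty $Y\subseteq[\neg\varphi]$, let $K_Y$ be the belief set of $(M_{\{t_0\}\cup Y},w_{t_0})$. There are $2^{ch}-1$ such sets $Y$. By Inclusion and Vacuity, the view of $a$ is $\{t_0\}$ in $K_Y*\mathbf B_a\varphi$ and $Y$ in $K_Y*\mathbf B_a\neg\varphi$. By DP2, it is also $Y$ in $(K_Y*\mathbf B_a\varphi)*\mathbf B_a\neg\varphi$.

It follows that the updates by $\Sigma$ for different $Y$ are not bisimilar. Moreover, in each of them all $a$-accessible worlds have valuation $v_0$, and their codes are among the at most $q$ codes that determine $\eta_0$.

*(Cases 1 and 2)* The update is determined up to bisimilarity by three data:

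- the valuation of its true world;
- the code of its true world, which is a code over $\eta_0$;
- the nonempty set of codes of its $a$-accessible worlds.

To see this, take two updates with the same data. Relate their true worlds, their $a$-accessible worlds with equal codes, and each world of $G'$ to itself. Related worlds have equal valuations. The codes take care of the edges of agents other than $a$. By KD45, the $a$-successors of the true world, and of each $a$-accessible world, are exactly the $a$-accessible worlds. So this relation is a bisimulation.

Consequently $2^{ch}-1\le Nq(2^q-1)$, and thus $2^{ch}\le Nq\,2^q$. Either $q\ge ch$, or $q\ge ch-\log_2(Nq)\ge\lambda$. For $d=1$ we have $\log_2(Nch)<2n$.

*(Case 3)* Take $Y=[\neg\varphi]$. After the first update, two $a$-accessible worlds with the same code $(\eta,e)$ have the same valuation and the same successors for every agent, including $a$. So the $a$-accessible worlds fall into at most $|\Sigma|$ bisimilarity classes. After the second update they fall into at most $|\Sigma|\cdot|\Sigma^a_{\neg\varphi}|$ classes, and they must realize $ch$ types. ∎

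Part 3 shows that giving up closure does not remove the blow-up for standard event models.

## 5 Revision by Lists

This section describes the plausibility information that our operators use. Fix $d$ and a linear order on $V$. For each agent, let $\eta^\circ$ be the attribution of a world in a KD45 model where all valuations are empty.

A *list* for $a$ is a sequence $\mathbf L=(L_0,\dots,L_k)$ of nonempty subsets of $T^a_d$ such that no valuation occurs in two of them. Thus $k<N$. Its *completion* appends, in order, a singleton $\{(v,\eta^\circ)\}$ for each valuation $v$ that does not occur. Let $\min(\mathbf L,\varphi)$ be the first nonempty intersection of $[\varphi]$ with a member of the completion.

A closed operator is *list-based* if $\Sigma^a_\varphi$ depends only on $a$ and $[\varphi]$, and if each state can be assigned a list $\mathbf L_x$ for each agent $x$ such that:

- $\mathbf L_x$ begins with the view of $x$;
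- revision by $\mathbf B_a\varphi$ gives $a$ the view $\min(\mathbf L_a,\varphi)$ and preserves the lists of all other agents.

**Lemma 1.** *A list-based operator satisfies the AGM postulates and all instances of the iteration postulates with $a\ne b$. If it satisfies IN, it satisfies DP3 and DP4.*

*Proof.* Closure, Success, Consistency and Extensionality are immediate. For the other AGM postulates only the view of $a$ matters. The set $L_0\cap[\varphi]$ is empty or equals $\min(\mathbf L,\varphi)$, which gives Inclusion and Vacuity. The set $\min(\mathbf L,\varphi)\cap[\psi]$ is empty or equals $\min(\mathbf L,\varphi\wedge\psi)$, which gives Superexpansion and Subexpansion.

Let $a\ne b$. After both revisions, the view of $a$ is a nonempty subset of $[\varphi]$, so DP3, DP4 and IN hold. The premise of DP2 is false, because both inputs are satisfiable. The premise of DP1 holds only for tautological $\varphi$, and then the first revision changes neither any view nor the list of $b$.

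Finally, views are nonempty. So the premise of DP3 implies that of IN, and the conclusion of IN implies that of DP4. ∎

For $a=b$, the premises of DP1 and DP2 say that $\psi\models\varphi$ and $\psi\models\neg\varphi$, respectively. Lists of length one already give everything but DP2. The resulting operator is a multi-agent form of the linear revision of Sauerwald and Thimm (2024).

**Theorem 3.** *There is a closed standard operator with five events per input that satisfies all postulates except DP2 at every degree.*

*Proof.* Let $v_\varphi$ be the first model of $\varphi$. The event $\sigma$ below is the designated one.

| Event | Precondition | New valuation | $a$-successors | Successors for other agents |
|---|---|---|---|---|
| $\sigma$ | $\top$ | unchanged | $e_1,e_2$ | $\epsilon$ |
| $e_1$ | $\varphi$ | unchanged | $e_1,e_2$ | $\epsilon$ |
| $e_2$ | $\mathbf B_a\neg\varphi$ | $v_\varphi$ | $e_1,e_2$ | $e_3$ |
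| $e_3$ | $\top$ | $\emptyset$ | $e_3$ | $e_3$ |
| $\epsilon$ | $\top$ | unchanged | $\epsilon$ | $\epsilon$ |

The update of a state is a state. It turns the view $B$ of $a$ into $B'=B\cap[\varphi]$ if this is nonempty, and into $B'=\{(v_\varphi,\eta^\circ)\}$ otherwise. So the operator is list-based, with the lists $(B)$. By Lemma 1, only DP1 and IN for $a=b$ remain.

**(DP1)** Let $\psi\models\varphi$. If $B'$ meets $[\psi]$, the two revisions give $B'\cap[\psi]=\min((B),\psi)$. Otherwise $B$ misses $[\psi]$ too, because $B\cap[\varphi]\subseteq B'$. Both sides then give $\{(v_\psi,\eta^\circ)\}$.

**(IN)** Suppose that $\min((B),\psi)$ meets $[\varphi]$. If $B'$ meets $[\psi]$, the two revisions give a subset of $B'\subseteq[\varphi]$. Otherwise $B$ misses $[\varphi\wedge\psi]$. Then $\min((B),\psi)$ must be $\{(v_\psi,\eta^\circ)\}$, so $v_\psi\models\varphi$. This singleton is also the result of the two revisions. ∎

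To obtain DP2 we use the restrained revision of Booth and Meyer (2006). The list $\mathbf L\circ\varphi$ is formed in three steps:

1. Replace each $L_j$ by $L_j\cap[\varphi]$ followed by $L_j\setminus[\varphi]$.
2. Delete all empty sets.
3. Put $\min(\mathbf L,\varphi)$ first, removing it from its old position if it had one.

The next lemma is their result, adapted to lists.

**Lemma 2.** *A list-based operator under which revision by $\mathbf B_a\varphi$ turns $\mathbf L_a$ into $\mathbf L_a\circ\varphi$ satisfies all postulates.*

*Proof.* By Lemma 1, we may take $a=b$ and check DP1, DP2 and IN. The completion of $\mathbf L\circ\varphi$ arises by applying the three steps to the completion of $\mathbf L$. These steps preserve the sequence of nonempty intersections with $[\varphi]$, and also the sequence of those with $[\neg\varphi]$. This gives DP1 and DP2.

For IN, let $L_j$ be the first member of the completion that meets $[\psi]$, and suppose that it meets $[\varphi\wedge\psi]$. After the three steps, $L_j\cap[\varphi]$ precedes every $L_i\setminus[\varphi]$ with $i\ge j$, and the sets with $i<j$ miss $[\psi]$. So the first set that meets $[\psi]$ is contained in $[\varphi]$. ∎

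## 6 An Event Model for All Postulates

We now store the list of $a$ in her beliefs of degree greater than $d$. The point is to maintain it with few events, starting from any state. Only newly refuted valuations will need events of their own. The rest of the list is already in the model and will be copied by $O(n)$ kinds of events.

**Local functions.** A function of states is *local* if, for some $k$, its value depends only on which formulas of modal depth at most $k$ are true. There are finitely many such formulas up to equivalence. Hence any condition on a local function can serve as a precondition, and postconditions can produce any local valuation. A function $F$ of $y$-clusters is local if $w\mapsto F(R_y(w))$ is. An event executed at a world $u$ of a $y$-cluster $U$ can evaluate $F(U)$, since $R_y(u)=U$.

**Shares and instructions.** Fix $a$. Partition $\mathcal P$ into possibly empty blocks $\mathcal P_y$, one for each $y\ne a$, of size at most $\lceil n/(m-1)\rceil$. A *share* for $y$ is a triple $(v',\gamma,i)$ with $v'\subseteq\mathcal P_y$, $\gamma\in\Gamma^y_{d-1}$ and $0\le i\le n$. Each $y$-cluster $U$ will hold one share or *none*. An *instruction* $\iota$ prescribes a new value $\iota(U)$:

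- $\mathrm{erase}$ prescribes *none*.
- $\mathrm{store}(v')$ prescribes $(v',\gamma,0)$, where $\gamma$ is the degree-$(d-1)$ view of $U$.
- $\mathrm{keep}(i)$ prescribes the share of $U$ with its last component replaced by $i$. It is only applied to clusters that hold a share.

The next lemma carries out an instruction while giving the cluster any desired view.

**Lemma 3.** *For each $y\ne a$, there is a local assignment of shares to $y$-clusters with the following property. Let $C_y\subseteq2^{\mathcal P_y}$, and allow $\mathrm{store}(v')$ only for $v'\in C_y$. There is a standard event model $Q_y$, without designated events, that has a set of events $Q_y(\iota,\gamma)$ for each instruction $\iota$ and each $\gamma\in\Gamma^y_{d-1}$, such that:*

1. *For every $y$-cluster $U$ of a KD45 model $M$ to which $\iota$ applies, the worlds of $M\otimes Q_y$ in $U\times Q_y(\iota,\gamma)$ generate a KD45 model. They form a $y$-cluster that has degree-$(d-1)$ view $\gamma$ and holds $\iota(U)$.*
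2. *$|Q_y|\le|C_y|+2n+4$ if $d=1$, and $|Q_y|\le6\tau^3(g+m)$ if $d\ge2$.*

*Proof.* Any KD45 model $G$ can be used as an event model in which all preconditions are $\top$ and each event imposes its own valuation (cf. van Ditmarsch and Kooi 2008). If $M$ is KD45, so is $M\otimes G$, and each $(w,e)$ is bisimilar to the world $e$ of $G$.

*(Case $d=1$)* Choose distinct valuations $\nu_0,\dots,\nu_n,\nu_\bot$, which is possible since $n+2\le N$. A cluster holds $(v',\bullet,i)$ if all its worlds have the same valuation $v'\subseteq\mathcal P_y$ and all their $a$-successors have valuation $\nu_i$. Otherwise it holds *none*.

Include the $n+2$ one-world KD45 models with these valuations as events $o_0,\dots,o_n,o_\bot$. Let $Q_y(\iota,\bullet)$ consist of a single event with precondition $\top$ and a $y$-loop. Its new valuation is the first component of $\iota(U)$, a local function of $U$, or $\emptyset$ if there is no such component. For all agents other than $y$, its successor is $o_\bot$, $o_0$ or $o_i$, according as $\iota$ is $\mathrm{erase}$, $\mathrm{store}(v')$ or $\mathrm{keep}(i)$. Property 1 follows directly. There are $|C_y|+n+2$ instructions, which gives the count.

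*(Case $d\ge2$)* Call the elements of the disjoint union $\{\bot\}\sqcup\mathcal P\sqcup T^y_{d-1}\sqcup\{0,\dots,n\}$ *marks*, and number them $1,\dots,\ell$. We have $\ell=\tau+2n+2\le3\tau$. Encode the share $(v',\gamma,i)$ by the set $v'\sqcup\gamma\sqcup\{i\}$, and encode *none* by $\{\bot\}$.

The mark of a world $u$ is the least $\mu\in\{1,\dots,\ell\}$ such that $p$ holds at the end of some path from $u$ of length $d-1+\mu$ with labels $a,y,a,y,\dots$. It is $\bot$ if there is no such $\mu$. A cluster holds the share encoded by the set of marks of its worlds, or *none* if this set encodes no share. This assignment is local.

Include disjoint copies of $G^{d-2,1},\dots,G^{d-2,\ell}$ as events. Let $Q_y(\iota,\gamma)$ consist of events $(\iota,\gamma,t,\mu)$ for $t=(v,\eta)\in\gamma$ and $1\le\mu\le\ell$. Such an event has:

- the precondition that $\mu$ belongs to the encoding of $\iota(R_y(u))$, where $u$ is the current world;
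- the new valuation $v$;
- the $y$-successors $Q_y(\iota,\gamma)$;
- for $z\ne y$, the $z$-successors $G[z,d-2,\eta_z]$ in the copy of $G^{d-2,\mu}$.

The resulting worlds over $U$ form a $y$-cluster and generate a KD45 model. A world with event $(\iota,\gamma,t,\mu)$ has degree-$(d-1)$ type $t$. Every alternating path from it reaches a tail event $(x,\mu)$ after $d-1$ steps and needs exactly $\mu$ more steps to reach $p$. So its mark is $\mu$. All $t\in\gamma$ and exactly the marks in the encoding of $\iota(U)$ occur, which proves property 1.

There are at most $N+n+2\le2\tau$ instructions, and hence at most $6\tau^3g$ events $(\iota,\gamma,t,\mu)$. Write $\tau_i=|T^x_i|$, so that $\tau_{i+1}\ge2^{\tau_i}\ge2\tau_i$. Outside its tail, $G^{d-2,\mu}$ has at most $m\sum_{i=1}^{d-2}\tau_i2^{\tau_i}\le m\tau^2$ worlds. Its tail has at most $m(3\tau+1)\le m\tau^2$ worlds. The $\ell$ copies thus contribute at most $6m\tau^3$ events. ∎

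**Reading a list from a state.** A world $w$ *carries the record* $((v,\eta),i)$ if $R_y(w)$ holds the share $(v\cap\mathcal P_y,\eta_y,i)$ for every $y\ne a$. A world carries at most one record.

For $1\le j<N$, let $I(j)$ consist of $0$ and the positions, numbered $1,\dots,n$, of the ones in the binary expansion of $j-1$. In particular, $I(1)=\{0\}$. Put
$$\mathrm{rec}(\mathbf L)=\{(t,i)\mid j\ge1,\ t\in L_j,\ i\in I(j)\}.$$
A list is determined by $L_0$ and $\mathrm{rec}(\mathbf L)$.

Let $B$ be the view of $a$ in a state, and let $X$ be the set of records carried by the $a$-accessible worlds. We define $\mathbf L_a$ to be the list with $L_0=B$ and $\mathrm{rec}(\mathbf L)=X$ if there is one, and $(B)$ otherwise. Thus every state has a list for $a$, and this list is a local function of the cluster $R_a(s)$. The same construction applies to each agent.

**Theorem 4.** *For every $d\ge1$, there is a closed standard operator that satisfies all postulates of degree $d$. Revision by $\mathbf B_a\varphi$ changes neither the true valuation nor any belief of another agent. If $\varphi$ has $c$ countermodels, then*
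$$|\Sigma^a_\varphi|\le(c+n+2)h+2+r,$$
*where*
$$r=\begin{cases}(m-1)\big(\min\{c,2^{\lceil n/(m-1)\rceil}\}+2n+4\big)&\text{if }d=1,\\[2pt] 6(m-1)\tau^3(g+m)&\text{if }d\ge2.\end{cases}$$
*The same updates are produced by edge-conditioned event models with at most $n+5+r$ events.*

*Proof.* Let $C$ be the set of countermodels of $\varphi$, and take $Q_y$ from Lemma 3 with $C_y=\{v\cap\mathcal P_y\mid v\in C\}$. Together these have at most $r$ events.

Let $\mathbf L=\mathbf L_a=(L_0,\dots,L_k)$ and $\mathbf L'=\mathbf L\circ\varphi$. Let $t^*=(v^*,\eta^*)$ be the first element of $L'_0$ in a fixed order on types. These objects are local functions of $R_a(s)$, so an event can evaluate them at every $a$-accessible world $w$. Define a type $t(w)$ according to the origin of $L_0'=\min(\mathbf L,\varphi)$:

1. If $L'_0\subseteq L_0$, then $t(w)$ is the type of $w$.
2. If $L'_0\subseteq L_j$ with $1\le j\le k$, then $t(w)$ is the type in the record of $w$. It is undefined if $w$ carries no record.
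3. If $L'_0$ is a singleton appended by the completion, then $t(w)=t^*$.

Every element of $L'_0$ equals $t(w)$ for some $a$-accessible $w$. In case 2 this holds because $k\ge1$ implies $X=\mathrm{rec}(\mathbf L)$, and $0\in I(j)$.

*(The event model)* The *main events* are as follows, for $\eta\in H^a_d$, $v\in C$ and $0\le i\le n$.

| Event | Precondition at $w$ | New valuation | $y$-successors, $y\ne a$ |
|---|---|---|---|
| $\mathsf{show}_\eta$ | $t(w)$ is in $L'_0$ and has attribution $\eta$ | that of $t(w)$ | $Q_y(\mathrm{erase},\eta_y)$ |
| $\mathsf{store}_{v,\eta}$ | $\pi(w)=v$ and $\eta=\eta^*$ | $v^*$ | $Q_y(\mathrm{store}(v\cap\mathcal P_y),\eta_y)$ |
| $\mathsf{keep}_{i,\eta}$ | $\eta=\eta^*$, and $w$ carries a record whose type $t$ has $(t,i)\in\mathrm{rec}(\mathbf L')$ | $v^*$ | $Q_y(\mathrm{keep}(i),\eta_y)$ |

Add the events of all the $Q_y$, and two events $\sigma,\epsilon$ that have precondition $\top$ and change no valuation. The event $\sigma$ is designated, and $\epsilon$ has a loop for every agent. The $a$-successors of $\sigma$ and of each main event are all the main events. For other agents, the only successor of $\sigma$ is $\epsilon$. There are $(c+n+2)h$ main events, which gives the stated size. The construction depends only on $a$ and $[\varphi]$.

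*(Closure under KD45)* The new $a$-accessible worlds are the applicable pairs of an old $a$-accessible world and a main event. Some $\mathsf{show}$ event applies, so they form an $a$-cluster. Their successors for other agents generate KD45 models by Lemma 3. From the true world, every other agent reaches her old cluster in an exact copy of $M$. So the update is a state, and the beliefs and lists of the other agents are preserved.

*(The new view)* By Lemma 3, a world with event $\mathsf{show}_\eta$ has type $t(w)$, and these worlds realize exactly $L'_0$. Worlds with a $\mathsf{store}$ or $\mathsf{keep}$ event have type $t^*\in L'_0$. So the new view of $a$ is $L'_0$.

*(The new records)* Worlds with a $\mathsf{show}$ event carry no record.

The $\mathsf{store}$ events produce exactly the records $(t,0)$ with $t\in L_0\setminus[\varphi]$. If this set of types is nonempty, it equals $L'_1$, because $L_0\cap[\varphi]$ is either empty or $L'_0$. Since $I(1)=\{0\}$, these are exactly the records that $\mathrm{rec}(\mathbf L')$ contains for those types.

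Every other type in $\mathrm{rec}(\mathbf L')$ belongs to some $L_j$ with $1\le j\le k$, and so occurs in the record of an old $a$-accessible world. The $\mathsf{keep}$ events produce all required records for it. By their preconditions, they produce no record outside $\mathrm{rec}(\mathbf L')$.

Thus the new set of records is $\mathrm{rec}(\mathbf L')$, and the new list of $a$ is $\mathbf L\circ\varphi$. By Lemma 2, all postulates hold.

*(Edge conditions)* Group the main events into the $\mathsf{show}$ events, the $\mathsf{store}$ events, and the $\mathsf{keep}_{i,\eta}$ events for each fixed $i$. Within each of these at most $n+3$ groups, the preconditions are mutually exclusive. Replace each group by one event whose precondition is their disjunction and whose postconditions are defined by cases. Condition each of its edges into $Q_y$, at the source world, on the disjunction of the preconditions of the members that had this edge. The update is isomorphic to the previous one, and at most $n+5+r$ events remain. ∎

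Putting $c=2^{n-1}$ in Theorems 2 and 4 gives the following summary.

**Corollary 1.** *Fix $m\ge2$ and $d\ge1$, and let $n\to\infty$. Over all closed operators satisfying all postulates of degree $d$, the least number of events for revision by a literal is:*

| | Standard | Edge-conditioned |
|---|---|---|
| $d=1$, $m=2$ | between $2^{n-1}-2n$ and $2^n+3n+8$ | $\Theta(2^n)$ |
| $d=1$, $m\ge3$ | $(1+o(1))\,2^{n-1}$ | $\Theta(2^{n/(m-1)})$ |
| $d\ge2$, $m=2$ | $g_{d-1}^{\,1+o(1)}$ | $g_{d-1}^{\,1+o(1)}$ |
| $d\ge2$, $m\ge3$ | $(1+o(1))\,2^{n-1}g_{d-1}^{\,m-1}$ | $g_{d-1}^{\,1+o(1)}$ |

The growth in $d$ is felt at once. For $m=n=2$ we have $g_1=15$ and $g_2=2^{60}-1$. At degree 3, Theorem 2(1) therefore requires more than $10^{18}$ events for a literal. Since $h$ is unbounded in $d$, the same theorem shows that no single closed operator, standard or edge-conditioned, satisfies Inclusion, Vacuity and DP2 at all degrees.

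## 7 Discussion and Outlook

Among operators that preserve KD45, one postulate separates five events from exponentially many. The cost of DP2 is governed by what an input rules out: revision by a clause over all $n$ propositions takes $O(n)$ events at degree 1, while revision by a literal takes about $2^{n-1}$ or more. Edge conditions reduce the exponent only by dividing the stored information among the other agents. With two agents they save at most a constant factor for literals at degree 1. These bounds give a quantitative reason for plausibility models, in which a refuted world can simply be demoted and kept.

Our operator shows that the lower bounds are nearly attained, but we do not propose it for use in a planner. We have counted events only, and its preconditions and postconditions may be very long. It also overwrites the revising agent's beliefs of degree greater than $d$. The lower bounds hold regardless of formula length and of what happens above degree $d$.

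Several questions remain. For two agents and literal inputs, our bounds on standard event models differ by a factor of about two at degree 1. At higher degrees, the entries $g_{d-1}^{1+o(1)}$ hide polylogarithmic factors. For operators that may leave KD45, we have only the product bound of Theorem 2(3), and no bound in the edge-conditioned case. Finally, all our lower bounds use the fact that an update follows existing edges. They do not cover updates that add edges, such as those of Belardinelli and Zhang (2026), and it would be useful to know whether small updates of that kind can satisfy all the postulates.
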